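\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\bf Hierarchical Dirichlet Process and the Markov--Krein Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When its two concentration parameters grow at comparable rates, the hierarchical Dirichlet process obeys a large deviation principle, due to Feng, in which each level contributes a relative entropy. We give a short proof. By the Markov--Krein identity, the test functions in the Donsker--Varadhan formula have exponential moments equal to one under a Dirichlet process, whatever its base distribution. The same is therefore true of the hierarchy, and both large deviation bounds follow by compactness and one smoothing step. The proof needs no Dirichlet densities, no Stirling estimates and no earlier large deviation result for the Dirichlet process. It applies to every base distribution on a compact metric space. The method also gives Feng's large deviation principle for the masses.

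\medskip\noindent{\bf Key words:} hierarchical Dirichlet process, large deviations, Markov--Krein identity, relative entropy, exposed points.

\medskip\noindent{\bf MSC2020:} Primary: 60F10, 60G57; Secondary: 62F15.
\end{abstract}

\section{Introduction}

Ferguson's {\it Dirichlet process} \cite{Fer73} is a random probability measure centred at a base distribution $\nu_0$. It converges to $\nu_0$ as its concentration parameter $\alpha$ grows. A deviation to a measure $\nu$ carried by the support of $\nu_0$ has exponential cost $\alpha H(\nu_0|\nu)$, where $H$ is the relative entropy (\cite{LS87}, \cite{GO00}, \cite{DF01}).

The {\it hierarchical Dirichlet process} (HDP) of \cite{TJBB06} uses one Dirichlet process as the base distribution of a second. Feng \cite[Theorem 3.3]{Feng23} proved that the costs of the two levels add: the rate at $\mu$ is the infimum over $\nu$ of $aH(\nu_0|\nu)+bH(\nu|\mu)$, with weights determined by the two concentration parameters. He also found the rate function for the sequence of masses \cite[Theorem 3.2]{Feng23}. The purpose of this paper is to give simpler proofs of these results.

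The proof for the HDP in \cite{Feng23} compares weak neighbourhoods with neighbourhoods defined by finite partitions. It then estimates a joint Dirichlet density by Stirling's formula, treating the boundary of the simplex separately. Another possible route is to combine a theorem on mixtures \cite{Big04} with a large deviation principle for Dirichlet processes with a varying base (\cite{GO00}, \cite[Theorem 1.4]{Per25}). This moves the work into the one-level theorem, whose proof again passes through partitions and finite-dimensional large deviations.

We start instead from the Markov--Krein, or Cifarelli--Regazzini, identity \cite{CR90}. For a Dirichlet process $\Xi$ with concentration parameter $\theta$ and base $\nu$, it can be written as
\[
\Ex\exp\big\{\theta\big(\langle\nu,f\rangle-\log\langle\Xi,e^f\rangle\big)\big\}=1.
\]
The supremum over $f$ of the exponent is $\theta H(\nu|\Xi)$, which explains the rate function. The right side does not depend on $\nu$, so a random base causes no difficulty. Each $f$ attains the supremum for exactly one value of $\Xi$, and this yields the lower bound.

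The tools are known, and we include their short proofs. The derivation of the identity from gamma variables follows Tsilevich, Vershik and Yor \cite{TVY00}. A related gamma computation, combined with a variational formula, gives upper bounds for half-space probabilities of a single Dirichlet process; see \cite[equation (2)]{PBM24}. We pass from exponential moments to large deviations by the exposed point argument of G\"artner, Ellis and Baldi \cite[Theorem 4.5.20]{DZ98}, using nonlinear test functions as in Zapata \cite[Theorem 5.4]{Zap22}. Our smoothing kernel is modelled on the Bernstein--Durrmeyer operators of approximation theory \cite{BJ10}. The contribution here is the observation that the identity supplies a family of test functions that gives both bounds, for all levels at once.

Section 2 fixes the notation and recalls the facts about relative entropy that we use. Section 3 contains two lemmas, the proof of the main theorem, and the proof for the masses.

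\section{Preliminaries}

Let $(E,d)$ be a compact metric space; the setting of \cite{Feng23} is $E=[0,1]$. We write $C(E)$ and $B(E)$ for the continuous and the bounded Borel real functions, and $\langle\mu,f\rangle=\int f\,d\mu$. The set $M_1(E)$ of Borel probability measures is compact and metrizable in the weak topology.

Let $\theta>0$ and $\nu\in M_1(E)$. The Dirichlet process $\Xi_{\theta,\nu}$ is the random element of $M_1(E)$ such that, for each finite Borel partition $A_1,\dots,A_k$ of $E$,
\begin{equation}\label{dp}
(\Xi_{\theta,\nu}(A_1),\dots,\Xi_{\theta,\nu}(A_k))\stackrel{d}{=}(G_1/G,\dots,G_k/G).
\end{equation}
Here the $G_i$ are independent gamma variables with shapes $\theta\nu(A_i)$ and scale one, shape zero meaning $G_i=0$, and $G=\sum_iG_i$. Recall that $G$ is gamma with shape $\theta$ and is independent of the vector $(G_i/G)_{i\le k}$.

Fix $\nu_0\in M_1(E)$. Let $X$ be distributed as $\Xi_{\alpha,\nu_0}$ and, given $X=\nu$, let $Y$ be distributed as $\Xi_{\beta,\nu}$. Then $Y$ is the HDP, and its law is denoted by $\Pi_{\alpha,\beta,\nu_0}$.

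The masses in the stick-breaking representation \cite{TJBB06} of the HDP are defined as follows. Take independent Beta$(1,\alpha)$ variables $U_i$, and put $V_i=U_i\prod_{j<i}(1-U_j)$. Given these, take independent variables $W_i$ with laws Beta$(\beta V_i,\beta(1-\sum_{j\le i}V_j))$, and put $Z_i=W_i\prod_{j<i}(1-W_j)$. We write $Q_{\alpha,\beta}$ for the law of $(Z_1,Z_2,\dots)$ on
\[
\triangle_\infty=\Big\{z\in[0,1]^{\mathbb N}:\sum_iz_i\le1\Big\},
\]
which carries the product topology.

As in \cite{Feng23}, limits are taken along an arbitrary sequence of parameters with
\begin{equation}\label{regime}
\alpha\to\infty,\qquad\beta\to\infty,\qquad\alpha/\beta\to c\in(0,\infty).
\end{equation}
We suppress the index of the sequence and set
\[
\gamma=\max\{\alpha,\beta\},\quad a=\lim\frac{\alpha}{\gamma}=\min\{c,1\},\quad b=\lim\frac{\beta}{\gamma}=\min\{c^{-1},1\}.
\]

A sequence of random elements $\zeta$, or the sequence of their laws, satisfies the {\it large deviation principle} (LDP) with speed $\gamma$ and good rate function $R\ge0$ if the sets $\{R\le t\}$, $t<\infty$, are compact and
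\[
\limsup\frac1\gamma\log P\{\zeta\in C\}\le-\inf_CR,\qquad
\liminf\frac1\gamma\log P\{\zeta\in O\}\ge-\inf_OR
\]
for all closed $C$ and open $O$. By the contraction principle \cite[Theorem 4.2.1]{DZ98}, a continuous image $\pi(\zeta)$ then satisfies the LDP with good rate function $y\mapsto\inf\{R(x):\pi(x)=y\}$.

The relative entropy $H(\nu|\mu)$ equals $\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$, and is infinite otherwise. It is nonnegative and vanishes only when $\nu=\mu$. For $f\in B(E)$ put
\[
\Lambda_f(\nu,\mu)=\langle\nu,f\rangle-\log\langle\mu,e^f\rangle.
\]
This is a bounded function of $(\nu,\mu)$, and it is continuous if $f$ is. The Donsker--Varadhan formula \cite[Lemma 6.2.13]{DZ98} states that
\begin{equation}\label{dv}
H(\nu|\mu)=\sup_{f\in C(E)}\Lambda_f(\nu,\mu)=\sup_{f\in B(E)}\Lambda_f(\nu,\mu).
\end{equation}

We need two standard complements. If $\mu_f$ is the probability measure proportional to $e^f\mu$, then $H(\nu|\mu)=\Lambda_f(\nu,\mu)+H(\nu|\mu_f)$. Hence
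\begin{equation}\label{equality}
\Lambda_f(\nu,\mu)=H(\nu|\mu)\quad\Longleftrightarrow\quad\mu\propto e^{-f}\nu.
\end{equation}
If $K$ is a Markov kernel on $E$, Jensen's inequality $Ke^f\ge e^{Kf}$ gives $\Lambda_f(\nu K,\mu K)\le\Lambda_{Kf}(\nu,\mu)$. Hence
\begin{equation}\label{kernel}
H(\nu K|\mu K)\le H(\nu|\mu).
\end{equation}

\section{Asymptotic Results}

We first prove the identity and a general criterion, and then apply them to the HDP and to its masses.

\subsection{Exponential Moments}

\begin{lemma}[Markov--Krein identity]\label{mk}
For all $\theta>0$, $\nu\in M_1(E)$ and $f\in B(E)$,
\[
\Ex\exp\{\theta\Lambda_f(\nu,\Xi_{\theta,\nu})\}=1.
\]
\end{lemma}

\begin{proof}
Since $|\Lambda_f-\Lambda_g|\le2\|f-g\|_\infty$, we may assume that $f$ takes constant values $f_i$ on the sets $A_i$ of a finite partition. In the notation of \eqref{dp},
\[
\prod_i\exp\{(1-e^{f_i})G_i\}=\exp\Big\{\Big(1-\sum_ie^{f_i}\frac{G_i}{G}\Big)G\Big\}.
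\]
A gamma variable $G'$ of shape $t$ satisfies $\Ex e^{(1-s)G'}=s^{-t}$ for $s>0$. So the left side has mean $e^{-\theta\langle\nu,f\rangle}$. Conditioning on $(G_i/G)_{i\le k}$ shows that the right side has mean $\Ex[\langle\Xi_{\theta,\nu},e^f\rangle^{-\theta}]$. The equality of these two means is the assertion.
\end{proof}

Let $\mathcal X$ be a compact metric space, and let $R:\mathcal X\to[0,\infty]$ be the pointwise supremum of a family $\mathcal F\subset C(\mathcal X)$. We call a point $x$ {\it exposed} if $\{F=R\}=\{x\}$ for some $F\in\mathcal F$.

\begin{lemma}\label{criterion}
Let $\zeta$ be a sequence of random elements of $\mathcal X$. Suppose that
\begin{enumerate}
\item[\rm(i)] $\Ex e^{\gamma F(\zeta)}=e^{o(\gamma)}$ for each $F\in\mathcal F$;
\item[\rm(ii)] each $x$ with $R(x)<\infty$ is a limit of exposed points $x_n$ such that $\limsup_nR(x_n)\le R(x)$.
\end{enumerate}
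Then $\zeta$ satisfies the LDP with speed $\gamma$ and good rate function $R$.
\end{lemma}

\begin{proof}
The function $R$ is lower semicontinuous, so its level sets are compact. Suppose that $\Phi\in C(\mathcal X)$ and that $\Phi<R$ on a closed set $C$. The open sets $\{F>\Phi\}$, $F\in\mathcal F$, cover $C$. By compactness there are $F_1,\dots,F_k\in\mathcal F$ and $\eta>0$ with $\Phi+\eta\le\max_jF_j$ on $C$. Thus
\begin{equation}\label{small}
\Ex[e^{\gamma\Phi(\zeta)};\zeta\in C]\le e^{-\gamma\eta}\sum_{j=1}^k\Ex e^{\gamma F_j(\zeta)}=e^{-\gamma\eta+o(\gamma)}.
\end{equation}
Taking for $\Phi$ any constant smaller than $\inf_CR$ gives the upper bound.

Now let $O$ be open and $\inf_OR<t<\infty$. By (ii) there is an exposed point $x\in O$ with $R(x)<t$. Let $F$ expose it. The open set $N=O\cap\{F<t\}$ contains $x$, so $F<R$ outside $N$. By (i), and \eqref{small} with $\Phi=F$ and $C=\mathcal X\setminus N$,
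\[
e^{\gamma t}P\{\zeta\in O\}\ge\Ex e^{\gamma F(\zeta)}-\Ex[e^{\gamma F(\zeta)};\zeta\notin N]=e^{o(\gamma)}.
\]
Letting $t$ decrease to $\inf_OR$ gives the lower bound.
\end{proof}

\subsection{Large Deviations}

Put $S=\supp(\nu_0)$, and identify $M_1(S)$ with the closed set of measures in $M_1(E)$ whose support lies in $S$. The main theorem is the following; for $E=[0,1]$ it is \cite[Theorem 3.3]{Feng23}.

\begin{theorem}\label{main}
Under \eqref{regime}, the laws $\Pi_{\alpha,\beta,\nu_0}$ satisfy the LDP on $M_1(E)$ with speed $\gamma$ and good rate function
\[
J(\mu)=\begin{cases}
\displaystyle\inf_{\nu\in M_1(S)}\{aH(\nu_0|\nu)+bH(\nu|\mu)\},&\mu\in M_1(S),\\
+\infty,&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
By \eqref{dp}, $X(S)=Y(S)=1$ almost surely. By the contraction principle it suffices to prove the LDP for $(X,Y)$ on $M_1(S)^2$ with rate function
\[
R(\nu,\mu)=aH(\nu_0|\nu)+bH(\nu|\mu).
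\]
We apply Lemma \ref{criterion} to the functions
\[
F_{f,g}(\nu,\mu)=a\Lambda_f(\nu_0,\nu)+b\Lambda_g(\nu,\mu),\qquad f,g\in C(S),
\]
whose supremum is $R$ by \eqref{dv}.

\medskip\noindent{\bf Moments.} Using Lemma \ref{mk} first for $Y$ given $X$, and then for $X$, we get
\begin{equation}\label{two}
\Ex\exp\{\alpha\Lambda_f(\nu_0,X)+\beta\Lambda_g(X,Y)\}=1.
\end{equation}
The exponent differs from $\gamma F_{f,g}(X,Y)$ by $o(\gamma)$, uniformly. This proves (i).

\medskip\noindent{\bf Exposed points.} Since $a,b>0$, \eqref{equality} shows that $F_{f,g}=R$ at exactly one pair, given by $\nu\propto e^{-f}\nu_0$ and $\mu\propto e^{-g}\nu$. Therefore every pair $(p\nu_0,q\nu_0)$ with continuous and strictly positive densities $p,q$ is exposed: take $f=-\log p$ and $g=\log(p/q)$.

\medskip\noindent{\bf Smoothing.} Given $\ep>0$, choose continuous functions $\phi_1,\dots,\phi_k\ge0$ on $S$ that sum to one and have nonempty supports of diameter at most $\ep$. Each $\langle\nu_0,\phi_i\rangle$ is positive, because $S=\supp(\nu_0)$. Define the Markov kernel
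\[
K_\ep(x,dy)=\sum_i\frac{\phi_i(x)\phi_i(y)}{\langle\nu_0,\phi_i\rangle}\,\nu_0(dy),
\]
so that
\[
\tau K_\ep=\Big(\sum_i\frac{\langle\tau,\phi_i\rangle}{\langle\nu_0,\phi_i\rangle}\,\phi_i\Big)\nu_0,\qquad\tau\in M_1(S).
\]
We read off that $\nu_0K_\ep=\nu_0$, and that $\tau K_\ep$ has a continuous and strictly positive density whenever $\nu_0\ll\tau$. The kernel moves points by at most $\ep$, so $\tau K_\ep\to\tau$ weakly as $\ep\to0$.

If $R(\nu,\mu)<\infty$, then $\nu_0\ll\nu\ll\mu$. The pairs $(\nu K_\ep,\mu K_\ep)$ are therefore exposed, and they converge to $(\nu,\mu)$. By \eqref{kernel},
\[
R(\nu K_\ep,\mu K_\ep)=aH(\nu_0K_\ep|\nu K_\ep)+bH(\nu K_\ep|\mu K_\ep)\le R(\nu,\mu).
\]
This proves (ii), and with it the theorem.
\end{proof}

\begin{remark}
The number of levels plays no role. Let $X_0=\nu_0$ and, given the earlier levels, let $X_j$ be a Dirichlet process with base $X_{j-1}$ and concentration parameter $\theta_j$, where $\theta_j/\gamma\to a_j\in(0,\infty)$. Then \eqref{two} holds with $\ell$ terms, and the same kernel $K_\ep$ smooths every level. So $(X_1,\dots,X_\ell)$ satisfies the LDP on $M_1(S)^\ell$ with rate function $\sum_{j=1}^\ell a_jH(\nu_{j-1}|\nu_j)$. This is the extension anticipated in \cite[Remark 3.3]{Feng23}. The case $\ell=1$ is the classical LDP for the Dirichlet process.
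\end{remark}

The same three steps give the result for the masses, \cite[Theorem 3.2]{Feng23}. Write
\[
h(u,w)=u\log\frac uw+(1-u)\log\frac{1-u}{1-w}
\]
for the relative entropy of two Bernoulli laws. For fixed $m$, put $T=\{1,\dots,m+1\}$ and define a continuous map $\sigma$ from $[0,1]^m$ onto $M_1(T)$ by
\[
\sigma_i(u)=u_i\prod_{j<i}(1-u_j)\quad(i\le m),\qquad\sigma_{m+1}(u)=\prod_{j\le m}(1-u_j).
\]

\begin{theorem}\label{mass}
Under \eqref{regime}, the laws $Q_{\alpha,\beta}$ satisfy the LDP on $\triangle_\infty$ with speed $\gamma$ and good rate function $I(z)=\sup_{m\ge1}I_m(z_1,\dots,z_m)$, where
\begin{equation}\label{Im}
I_m(z_1,\dots,z_m)=\inf\sum_{i=1}^m\Big(a\log\frac1{1-u_i}+b\,h(u_i,w_i)\prod_{j<i}(1-u_j)\Big).
\end{equation}
The infimum is over $u\in[0,1)^m$ and $w\in[0,1]^m$ with $\sigma_i(w)=z_i$ for $i\le m$.
\end{theorem}

\begin{proof}
The space $\triangle_\infty$ is the projective limit of its projections on the first $m$ coordinates. By the Dawson--G\"artner theorem \cite[Theorem 4.6.1]{DZ98}, LDPs for these projections with good rate functions $I_m$ imply the LDP with good rate function $\sup_mI_m$. We may therefore fix $m$.

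Put $U=(U_1,\dots,U_m)$ and $Z=\sigma(W_1,\dots,W_m)$. By the stick-breaking description of the finite Dirichlet distribution \cite[Appendix G]{GV17}, given $U$, the vector $Z$ is Dirichlet with parameter $\beta\sigma(U)$. In other words, it is a Dirichlet process on $T$ with concentration parameter $\beta$ and base $\sigma(U)$. The density of $U$ is $\alpha^me^{-(\alpha-1)L}$, where $L(u)=-\sum_i\log(1-u_i)$ is continuous from $[0,1]^m$ to $[0,\infty]$.

We claim that $(U,Z)$ satisfies the LDP on $[0,1]^m\times M_1(T)$ with rate function
\[
R(u,p)=aL(u)+bH(\sigma(u)|p).
\]
For the first term we use peaked test functions, like those in \cite{Zap22}:
\[
\psi_x(u)=\min\{L(u),L(x)\}-|u-x|,\qquad x\in(0,1)^m.
\]
Each $\psi_x$ is finite and continuous, and $\psi_x\le L$ with equality exactly at $x$. Letting $x\to u$ shows that $\sup_x\psi_x(u)=L(u)$. So $R$ is the supremum of the functions
\[
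F_{x,g}(u,p)=a\psi_x(u)+b\Lambda_g(\sigma(u),p),\qquad x\in(0,1)^m,\ g\in C(T).
\]

\medskip\noindent{\bf Moments.} Lemma \ref{mk}, applied given $U$, yields
\[
\Ex\exp\{(\alpha-1)\psi_x(U)+\beta\Lambda_g(\sigma(U),Z)\}=\alpha^m\int_{[0,1]^m}\big(e^{\psi_x-L}\big)^{\alpha-1}du.
\]
The function $e^{\psi_x-L}$ is continuous with maximum one, so the $(\alpha-1)$th root of the integral tends to one. The right side is thus $e^{o(\gamma)}$. The exponent on the left is $\gamma F_{x,g}(U,Z)+o(\gamma)$ uniformly, which proves (i).

\medskip\noindent{\bf Exposed points.} By \eqref{equality}, $F_{x,g}(u,p)=R(u,p)$ exactly when $u=x$ and $p\propto e^{-g}\sigma(x)$. Every pair with $u\in(0,1)^m$ and $p$ strictly positive is therefore exposed.

\medskip\noindent{\bf Smoothing.} Let $R(u,p)<\infty$, so that $u\in[0,1)^m$. With $\lambda$ uniform on $T$ and $0<\ep<1$, set
\[
v^\ep=(1-\ep)\sigma(u)+\ep\lambda,\qquad p^\ep=(1-\ep)p+\ep\lambda,\qquad u_i^\ep=\frac{v_i^\ep}{v_i^\ep+\dots+v_{m+1}^\ep}.
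\]
Then $\sigma(u^\ep)=v^\ep$ and $(u^\ep,p^\ep)$ is exposed. As $\ep\to0$, the denominator of $u_i^\ep$ tends to $\prod_{j<i}(1-u_j)>0$. Hence $(u^\ep,p^\ep)\to(u,p)$ and $L(u^\ep)\to L(u)$. Mixing with $\lambda$ is the action of a Markov kernel, so $H(v^\ep|p^\ep)\le H(\sigma(u)|p)$ by \eqref{kernel}. This proves (ii), and Lemma \ref{criterion} gives the claim.

\medskip
It remains to identify the rate function obtained by contraction. For $u\in[0,1)^m$ and $w\in[0,1]^m$ we have the chain rule
\[
H(\sigma(u)|\sigma(w))=\sum_{i=1}^mh(u_i,w_i)\prod_{j<i}(1-u_j).
\]
Indeed, both sides are infinite if $w_i=1$ or $w_i=0<u_i$ for some $i$. Otherwise, expand the logarithms on the left. The term $\log(u_i/w_i)$ has weight $\sigma_i(u)$, and $\log((1-u_i)/(1-w_i))$ has weight $\sum_{k>i}\sigma_k(u)=\prod_{j\le i}(1-u_j)$, as on the right. Thus the sum in \eqref{Im} is $R(u,\sigma(w))$. Since $\sigma$ is onto, contraction under $(u,p)\mapsto(p_1,\dots,p_m)$ gives the LDP for $(Z_1,\dots,Z_m)$ with good rate function $I_m$.
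\end{proof}

\begin{remark}
The law of large numbers in \cite[Theorem 3.1]{Feng23} needs no condition on $\alpha/\beta$ and, as there, comes from the first two moments. The mean and variance of the beta law give, for every Borel set $A$,
\[
\Ex[(Y(A)-\nu_0(A))^2]\le\frac1{1+\alpha}+\frac1{1+\beta},\qquad\Ex Z_i=\Ex V_i\le\frac1{1+\alpha}.
\]
Continuous functions are uniform limits of simple ones, so $Y\to\nu_0$ in probability whenever $\alpha,\beta\to\infty$. The second bound gives $(Z_1,Z_2,\dots)\to(0,0,\dots)$ in probability.
\end{remark}

\end{document}
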